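# Totally Δ-modular IPs with two non-zeros in enough rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows with two non-zeros of an integer matrix form a graph on its columns, which we call the *skeleton*. Kober showed that integer programs (IPs) with bounded subdeterminants are tractable when only constantly many rows have more than two non-zeros. We show that no bound on the number of such rows is needed when the skeleton is well connected. Suppose that it is 3-connected, and that it has bounded degree or excludes a $K_{3,t}$-minor. Then deleting constantly many columns leaves the direct sum of a totally unimodular matrix and a matrix with at most two non-zeros per row. For arbitrary skeletons, the connectivity that forces such a decomposition is $\Theta(\log\Delta)$. In both settings we obtain a strongly polynomial-time algorithm.

## 1 Introduction

We consider integer programs
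$$\min\{c^\intercal x : Mx\le b,\ x\in\mathbb Z^n\} \tag{IP}$$
with integer data. The matrix $M$ is *totally $\Delta$-modular* if all its subdeterminants have absolute value at most $\Delta$. For $\Delta=1$ it is *totally unimodular* (TU), and (IP) reduces to linear programming. Shevchenko [20] conjectured that (IP) is polynomially solvable for every fixed $\Delta$. This is known for $\Delta=2$ [2] and open for $\Delta\ge3$.

One way forward is to restrict the pattern of non-zeros. Call a matrix *2-sparse* if each row has at most two non-zeros.

**Theorem 1** (Fiorini, Joret, Weltge & Yuditsky [7] for $k=0$; Kober [13]). *Fix $\Delta$ and $k$. Then (IP) can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and becomes 2-sparse after deleting at most $k$ rows and $k$ columns.*

The *skeleton* of $M$ is the graph on the set $V$ of columns in which $uv$ is an edge if some row has support exactly $\{u,v\}$. Rows with at least three non-zeros are *extra rows*. Kober's proof shows that the skeleton restricts what a single extra row can look like. This suggests that it may also restrict all extra rows together:

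*Can connectivity of the skeleton replace the bound on the number of extra rows?*

We study the following problem. All logarithms have base 2.

**Problem 2.** Fix $\Delta$ and $k$. Let $M$ be totally $\Delta$-modular. Assume that, after deleting at most $k$ columns, the skeleton of $M$ has a spanning subgraph that is

1. 3-connected with maximum degree at most $k$, or
2. 3-connected without a $K_{3,k}$-minor, or
3. $\lceil 69\log(2\Delta)\rceil$-connected.

Solve (IP).

Nothing further is assumed about the number or form of the extra rows. An example is the partially ordered knapsack problem with bounded subdeterminants, arbitrarily many budgets, and a Hasse diagram that is a three-dimensional grid or a 3-connected planar graph.

### 1.1 Contribution

A set $X\subseteq V$ *splits* $M$ if $V\setminus X$ has a partition into $V_1,V_2$ such that no row has non-zeros in both parts, the columns $V_1$ form a 2-sparse matrix, and the columns $V_2$ form a TU matrix. Either part may be empty.

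A *lobe* of a graph is a non-empty vertex set with at most one neighbor. Given a non-decreasing function $\varphi:\mathbb N\to\mathbb N$, a graph $G$ is *$\varphi$-tame* if, for every $X$, the graph $G-X$ has at most $\varphi(|X|)$ pairwise disjoint lobes. The graphs in cases 1 and 2 of Problem 2 are tame (Lemma 8). Our main result is the following decomposition.

**Theorem 3.** *For all $\Delta$ and $\varphi$ there is a number $f$ with the following property. Every totally $\Delta$-modular matrix with a 3-connected $\varphi$-tame skeleton is split by a set of at most $f$ columns. If the skeleton is also 5-edge-connected, then deleting at most $f$ columns makes the matrix 2-sparse.*

Higher connectivity makes tameness unnecessary.

**Theorem 4.** *If $M$ is totally $\Delta$-modular and its skeleton is $\lceil69\log(2\Delta)\rceil$-connected, then deleting at most $81\Delta\log\Delta$ columns makes $M$ 2-sparse.*

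**Corollary 5.** *Problem 2 can be solved in strongly polynomial time.*

The thresholds 3 and 5 in Theorem 3 are best possible, and the threshold in Theorem 4 is best possible up to a constant factor.

**Proposition 6.** *For all $f$ and $s\ge3$ there exist*

1. *a totally 2-modular matrix whose skeleton is a cycle and which no $f$ columns split;*
2. *a totally 4-modular matrix whose skeleton is 4-regular and 4-connected and which cannot be made 2-sparse by deleting $f$ columns;*
3. *a totally $(2\cdot4^s)$-modular matrix whose skeleton is $K_{s,t}$ for some $t\ge s$ and which no $f$ columns split.*

For minor-closed classes this gives a complete answer.

**Corollary 7.** *For a minor-closed graph class $\mathcal C$, the following are equivalent.*

1. *For every $\Delta$, the totally $\Delta$-modular matrices with a 3-connected skeleton in $\mathcal C$ are split by sets of bounded size.*
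2. *Some $K_{3,t}$ is not in $\mathcal C$.*

Theorem 3 and the corollaries are proved in Section 6. Theorem 4 and Proposition 6 are proved in Section 4.

### 1.2 Background and related work

Both [13] and the work of Aprile et al. [1] on nearly TU matrices allow only constantly many extra rows. Problem 2 is incomparable with the class in Theorem 1, where the skeleton is arbitrary. McFarland [14] goes beyond bounded subdeterminants for 2-sparse matrices and bounded domains. Fiorini et al. [6] treat the standard formulations of a range of combinatorial problems.

The closest structural results concern $\Delta$-modular matroids with a spanning *clique*, which corresponds to a complete skeleton. These were studied by Geelen, Nelson & Walsh [9]. Paat, Stallknecht, Walsh & Xu [15, Proposition 3.1] show that contracting $O(\Delta^2\log\Delta)$ elements makes every element outside the clique a loop or parallel to a frame element. For totally $\Delta$-modular matrices, we replace the clique by graphs that may be planar or cubic. We are not aware of an earlier decomposition in this setting.

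Several ideas are borrowed. Lemmas 10 and 11 extend Kober's alternating weight of a tree and his bound on decorated trees [13]. Lemmas 13 and 14 are analogues of the bounds on stacks and spikes in [15]. A version of Lemma 12 with a weaker bound follows from the lemma of Ding [5] used in [13]. Lemma 15 also follows from the work of Hodor, La, Micek & Rambaud [12] on rooted path minors. Lemma 19 follows the usual route from a failure of the Erdős–Pósa property to a bramble, which goes back to Robertson & Seymour [18].

### 1.3 Overview

Section 2 collects tools, and Section 3 reduces the algorithm to the decomposition. Section 4 relates subdeterminants to trees in the skeleton. Section 5 is the core of the paper: it shows that many disjoint extra rows can only occur along a sequence of 2-edge-cuts. Section 6 assembles the decomposition, and Section 7 lists open questions.

## 2 Preliminaries

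We write $M-X$ for $M$ with the columns $X$ deleted. "Disjoint" means vertex-disjoint. A path *to* a set $W$ meets $W$ only in its last vertex, and may consist of a single vertex. Besides Ramsey's theorem, we use the following results.

- **Menger's theorem**, including its augmenting form. If $q+1$ disjoint $A$–$B$ paths exist, they can be chosen so that their ends in $B$ include those of any given $q$ disjoint $A$–$B$ paths. Moreover, the sets that can be joined to a fixed set $W$ by disjoint paths are the independent sets of a matroid [16].
- **Induced paths** [8]. For all $s$ and $\ell$, every graph with a sufficiently long path has a $K_{s,s}$ subgraph or an induced path on $\ell$ vertices.
- **Brambles** [3]. For every family of pairwise intersecting connected vertex sets of a graph, some path meets all members.
- **Linkages** [22]. In a $10k$-connected graph, any $k$ pairs formed from $2k$ distinct vertices can be joined by disjoint paths.

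Tameness is preserved by adding edges. Every component is a lobe, so tameness also bounds the number of components of $G-X$.

**Lemma 8.** *A 3-connected graph $G$ that has maximum degree at most $k$, or has no $K_{3,k}$-minor, is $\varphi$-tame for a function $\varphi$ depending only on $k$.*

*Proof.* Let $x=|X|$. If $x=0$, there are no two disjoint lobes. If $x>0$, every lobe of $G-X$ contains a neighbor of $X$. This settles the case of bounded degree.

Suppose $G$ has no $K_{3,k}$-minor. If $G-X$ is disconnected, each component has three neighbors in $X$. Hence there are at most $1+kx^3$ components.

It suffices to count connected lobes. Suppose a component $D$ contains at least three disjoint ones. No two are adjacent, since their union would then be $D$. So the rest of $D$ is connected and adjacent to each of them. Each also has two neighbors in $X$, and $k$ lobes with the same two neighbors would give a $K_{3,k}$-minor. Thus $\varphi(x)=(1+kx^3)(2+kx^2)$ works. ∎

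## 3 Reduction

We use the proximity theorem of Cook, Gerards, Schrijver & Tardos [4]. If $M$ is totally $\Delta$-modular, (IP) is feasible, and $x^*$ is optimal for its linear relaxation, then some optimal solution of (IP) is within $\ell_\infty$-distance $n\Delta$ of $x^*$.

**Proposition 9.** *Fix $\Delta$ and $f$. Then (IP) can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and split by at most $f$ columns.*

*Proof.* Try all sets $X$ in order of increasing size. For each, test whether every indecomposable diagonal block of $M-X$ is 2-sparse or TU, which takes polynomial time [19]. This finds a splitting set.

Solve the linear relaxation with Tardos' algorithm [21]. If it is infeasible, we are done. If it is unbounded, then (IP) is unbounded or infeasible, and we decide which by setting $c=0$. Otherwise, proximity leaves at most $(2n\Delta+1)^f$ assignments to the variables in $X$. Each leaves one 2-sparse and one TU problem on disjoint variables. These are solved by [7] and [21]. ∎

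## 4 Subdeterminants

Let $M$ be totally $\Delta$-modular with skeleton $G$. Fix one row for each edge of $G$, its *edge row*.

For a tree $T$ in $G$, let $\chi_T\in\mathbb Z^V$ be the vector of signed maximal minors of the edge rows of $T$ on the columns $V(T)$, extended by zeros. It is defined up to sign and is orthogonal to these rows. Up to sign, each of its entries on $V(T)$ is a product of non-zero entries of $M$, so it is non-zero. If $T$ is a single vertex, $\chi_T$ is a unit vector.

**Lemma 10.** *For disjoint trees $T_1,\dots,T_q$ in $G$ and rows $r_1,\dots,r_q$, we have $|\det(r_i\cdot\chi_{T_j})_{i,j}|\le\Delta$.*

*Proof.* Consider the square matrix formed by the edge rows of the trees and by $r_1,\dots,r_q$, on the columns $\bigcup_j V(T_j)$. Its determinant and $\det(r_i\cdot\chi_{T_j})$ are both alternating multilinear forms in $r_1,\dots,r_q$. Both vanish when an argument lies in the span of the edge rows, which has codimension $q$. Hence they are proportional. Taking each $r_i$ to be a unit vector on $T_i$ shows that they agree up to sign. ∎

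Let $T$ have at least three vertices. A leaf $z$ of $T$ is a *unit leaf* if the row of its edge has entry $\pm1$ in column $z$. In that case $\chi_{T-z}$ is, up to sign, the restriction of $\chi_T$.

Let $L$ be a set of unit leaves in the support of a vector $w\in\mathbb Z^V$. Obtain $T^+$ by deleting the $z\in L$ with $w(z)\chi_T(z)<0$, and obtain $T^-$ by deleting the other $z\in L$. With suitable signs,
$$\delta:=\chi_{T^+}-\chi_{T^-}\ \text{ is supported on } L,\qquad w\cdot\delta\ge|L|. \tag{1}$$

**Lemma 11.** *Let $T$ have at least three vertices, and let $w\in\mathbb Z^V$ satisfy $|w\cdot\chi_{T'}|\le\Delta$ for all subtrees $T'$ of $T$. Then at most $2\Delta+\log\Delta$ leaves of $T$ lie in the support of $w$.*

*Proof.* The non-unit leaves and their edge rows form a diagonal submatrix, so there are at most $\log\Delta$ of them. By (1), at most $2\Delta$ unit leaves lie in the support of $w$. ∎

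**Lemma 12.** *If $Z$ is a set of at least two vertices in a 3-connected graph, then some tree has at least $|Z|/9$ leaves in $Z$. Consequently, if $G$ is 3-connected, every row of $M$ has at most $d:=27\Delta$ non-zeros.*

*Proof.* Choose a tree $T$ containing $Z$ with the maximum number $\ell$ of leaves in $Z$, and minimal subject to this. All its leaves are in $Z$. At most $2\ell-2$ vertices have degree other than two, and they cut $T$ into at most $2\ell-3$ paths. Group the vertices of $Z$ inside each of these paths into consecutive triples, leaving at most two per path.

Consider a triple $z,z',z''$, and let $S$ be the part of $T$ strictly between $z$ and $z''$. By 3-connectivity there is a path $Q$ from $S$ to a vertex $x$ of $T-S-\{z,z''\}$, internally disjoint from $T$. Say $x$ lies on the side of $z$. Adding $Q$ and deleting the edge from $z$ into $S$ gives a tree in which $z$ is a leaf. By maximality, $x$ was a leaf of $T$.

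Suppose two triples lead to the same $x$. Perform the exchange for the first. The path of the second now first meets the new tree in $x$ or in an inner vertex of $Q$. Neither is a leaf, so a second exchange gives more than $\ell$ leaves in $Z$, a contradiction.

Hence there are at most $\ell$ triples, and $|Z|\le(2\ell-2)+2(2\ell-3)+3\ell<9\ell$. The last claim follows from Lemmas 10 and 11. ∎

*Proof of Theorem 4.* Let $s=\lfloor3\log\Delta\rfloor+1$, so that $G$ is $23s$-connected. Greedily choose rows $r_1,r_2,\dots$ such that $r_i$ has three non-zero positions $a_i,b_i,c_i$ outside the supports of all earlier rows. If the process stops with fewer than $s$ rows, delete the union of their supports. By Lemma 12 this has at most $81\Delta\log\Delta$ columns, and we are done.

Otherwise, delete $a_i,b_i,c_i$ for $i\le s$ from $G$, leaving a $20s$-connected graph. In it, choose $4s$ distinct vertices: neighbors $a_i',b_i',c_i'$ of $a_i,b_i,c_i$, and a neighbor $b_i''$ of $b_i'$. Join all pairs $a_i'b_i'$ and $b_i''c_i'$ by disjoint paths. This yields disjoint trees $T_i$ with leaves $a_i,b_i,c_i$.

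At most $\log\Delta$ of these trees have a non-unit leaf, again by a diagonal submatrix. Keep the other $q>2\log\Delta$ trees. Apply (1) to $T_i$ and $r_i$ to get $\delta_i$. The matrix $(r_j\cdot\delta_i)$ is triangular with diagonal entries at least 3. Expanding its determinant by multilinearity and using Lemma 10 gives $3^q\le2^q\Delta$. This contradicts $q>2\log\Delta$. ∎

The number of columns in Theorem 4 is optimal up to a factor $O(\log\Delta)$. To see this, append a row with $\Delta$ ones to the rows $x_u-x_v$ of a complete graph.

*Proof of Proposition 6.* In all three examples the edge rows are differences $x_u-x_v$, so $\chi_T$ is the indicator vector of $V(T)$. Every non-zero subdeterminant is then, up to sign, a determinant as in Lemma 10 in which the $r_i$ are extra rows. Indeed, identify all omitted columns to one root. The edge rows of the submatrix form a forest, and the component of the root contributes a factor $\pm1$.

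1\. Take a cycle of length $4p$ and the single extra row $(2,-2,1,-1,2,-2,1,-1,\dots)$. Its sum over any path has absolute value at most 2. A splitting set must contain all but two of the $2p$ columns with entry $\pm2$.

2\. Take $p\ge3$ cliques $\{u_i,v_i,u_i',v_i'\}$, $i\in\mathbb Z_p$. Link consecutive cliques by the edges $u_i'u_{i+1}$ and $v_i'v_{i+1}$ and by the extra row $x_{u_i'}-x_{v_i'}-x_{u_{i+1}}+x_{v_{i+1}}$. The skeleton is 4-regular and 4-connected, and the $p$ extra rows have disjoint supports.

Open the ring by using new copies of $u_0,v_0$ in the last link, and treat these copies as a further clique. The result is TU by Ghouila-Houri's criterion [10]. Given a set $S$ of columns, give each clique one sign, proceeding in order. Keep the previous sign if an edge of the link has both ends in $S$. Otherwise, choose the sign so that the extra row does not sum to $\pm2$. Closing the ring adds two pairs of columns, so all subdeterminants are at most 4 in absolute value.

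3\. There are arbitrarily large graphs $H$ without two disjoint odd cycles in which no $f$ vertices meet all odd cycles (Lovász and Schrijver, see [17]). The edge-vertex incidence matrix $N$ of $H$ is totally 2-modular [11]. Take $[N\ N]$, add $s$ new columns, and add a difference row for each pair of an old and a new column. The skeleton is $K_{s,2|V(H)|}$.

Given any $f$ columns, some odd cycle of $H$ keeps both copies of all its vertices. Its rows keep four non-zeros each and contain a determinant $\pm2$. So these columns do not split the matrix.

Up to sign, a non-zero subdeterminant has the form $\det[N_{I,J},N_Ig_1,\dots,N_Ig_q]$, where $q\le s$, $g_j\ge0$ and $\sum_jg_j(v)\le2$ for all $v$. Here the $g_j$ come from the trees containing a new column. Expand it as
$$\sum_{|Z|=q}\pm\det N_{I,J\cup Z}\,\det(g_j(z))_{z\in Z,\,j\le q}.$$
Each term has absolute value at most $2\cdot2^q$. In a non-zero term, $J\cup Z$ omits exactly one vertex from each tree component of $(V(H),I)$, and no other vertex. A tree component containing $h$ vertices of $Z$ allows $h+1\le2^h$ choices. So at most $2^q$ terms are non-zero. ∎

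## 5 Structure

We do not track constants in this section, and use the following convention. Fix $\Delta$, $\varphi$, and a sequence of totally $\Delta$-modular matrices $M$ with 3-connected $\varphi$-tame skeletons $G$. Fix a non-principal ultrafilter on the indices. Every object is a sequence, and every statement is meant to hold on a set of indices in the ultrafilter. A number is *bounded* if it is at most some constant, and *large* otherwise. *Many* means a large number.

Pigeonhole and Ramsey arguments turn many objects into many. We also use two simple principles.

- *Uniformity.* If a number is bounded for every choice of a parameter, such as a path or a set of a given constant size, then one constant works for all choices. Indeed, we may take the worst choice in each instance. Likewise, a statement proved for an arbitrary choice holds for all choices simultaneously.
- *Thinning.* If each of many objects names boundedly many others, then there are many objects none of which names another.

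Deleting columns can create new rows with two non-zeros, and we will need these rows. So fix a bounded set $K\subseteq V$, and let $\Gamma$ be the union of $G$ and the skeleton of $M-K$. Each new edge gets an edge row whose support outside $K$ is that edge. The graph $\Gamma$ is 3-connected and $\varphi$-tame, and $\Gamma-K$ is the skeleton of $M-K$.

### 5.1 Two obstructions

A *tripod* is a tree in $\Gamma-K$ with exactly three leaves, all in the support of one row.

**Lemma 13.** *There are only boundedly many disjoint tripods. The same holds for cycles of $\Gamma-K$ that meet the support of some row in exactly three vertices.*

*Proof.* Let $F$ be such a subgraph, with row $r$. We claim that $r$ and the edge rows of $F$, restricted to $V(F)$, do not form a TU matrix. For a tripod, apply Lemma 11 with $\Delta=1$.

For a cycle, total unimodularity would let us sign the columns so that all edge rows are differences. Two of the three non-zeros of $r$ are then equal. The path $T$ in $F$ joining them and avoiding the third has $|r\cdot\chi_T|=2$, a contradiction.

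Given many disjoint such subgraphs, Lemma 12 and thinning let us assume that the row of each vanishes on all the others. This gives a block diagonal submatrix with a large determinant. ∎

A *chain* on sets $P_1,\dots,P_t$ consists of disjoint paths $Q_1,\dots,Q_{t-1}$ in $\Gamma-K$ such that $Q_i$ meets $P_i$ and $P_{i+1}$. It is *clean* if $Q_i$ meets $P_i$ only in its first vertex, meets $P_{i+1}$ only in its last vertex, and meets no other $P_j$.

A chain on many bounded sets contains a clean chain on many of them, possibly reordered. Indeed, the bipartite intersection graph of the sets and the paths has a long path, and the sets have bounded degree in it. Take a long induced path in this graph [8], and shorten each $Q_i$ on it.

**Lemma 14.** *Let $r_1,\dots,r_t$ be rows and $z_1,\dots,z_t\notin K$ be vertices with $z_i\in\operatorname{supp}r_j$ if and only if $i=j$. Suppose there are a chain on the supports and a tree $T$ in $\Gamma$, disjoint from the chain, in which every $z_i$ is a leaf. Then $t$ is bounded.*

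*Proof.* Suppose $t$ is large. We may assume that the chain is clean. Let $J$ be its vertex set. We first find a tree $T'$, disjoint from $J$ and with many $z_i$ as leaves, in the skeleton of the submatrix with columns $J\cup V(T')$.

If a component of $T-K$ contains many $z_i$, take that component. Otherwise $T$ contains paths from many $z_i$ to one vertex $a\in K$, which are disjoint and avoid $K$ except at $a$. Follow each path from $z_i$ to the first edge $vv'$ whose row is non-zero in column $a$. Discard the path after $v$, and use that row as the edge $va$. These shortened paths form $T'$.

Now list $r_1$, the edge rows of $Q_1$, then $r_2$, and so on up to $r_t$. These are $|J|+1$ rows. Each column of $J$ is non-zero in exactly two consecutive ones, following the order of the chain. Hence all $|J|\times|J|$ minors of these rows on $J$ are non-zero.

Let $w$ be the combination of the listed rows whose coefficients are these signed minors. Then $w(z_i)\ne0$ for all $i$. For a subtree $T''$ of $T'$, apply Lemma 10 to the listed rows, the tree $T''$, and the single vertices of $J$. It gives $|w\cdot\chi_{T''}|\le\Delta$. This contradicts Lemma 11. ∎

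### 5.2 Finding chains

**Lemma 15.** *Let $Y\supseteq K$ be bounded and $Z\subseteq V\setminus Y$ be large. Then $\Gamma-Y$ contains a path $W$ and many disjoint paths from $Z$ to $W$.*

*Proof.* Otherwise, some constant $m$ bounds the number of such paths for all $W$. We prove the following by induction on $\ell$. Let $Y'\supseteq Y$ be bounded, let $D$ be a component of $\Gamma-Y'$ with many vertices of $Z$, and let $u\in D$. Then $D$ contains a path starting at $u$ and $\ell$ disjoint paths from $Z$ to it. Such a component exists by tameness, so $\ell=m+1$ gives a contradiction.

The case $\ell=0$ is trivial. For the step, take a path $W$ in $D$ from $u$ to some $z\in Z$. At most $m$ vertices separate $Z$ from $W$ in $D$. After deleting them, some component $D'$ has many vertices of $Z$, and it misses $W$.

Take a shortest path in $D$ from $W$ to $D'$, say from $w$ to $u'$, and apply induction to $D'$ and $u'$. The new path runs from $u$ to $w$, then to $u'$, and continues in $D'$. The part of $W$ from $z$ to $w$ is one more path to it. ∎

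Sets $P_1,\dots,P_t$ are *$q$-linked* to $W$ if there are $qt$ disjoint paths to $W$, with $q$ of them starting in each $P_i$.

**Lemma 16.** *Let $F$ be a graph, $W\subseteq V(F)$, $q\in\{2,3\}$, and let $\mathcal P$ be a family of vertex sets of size at most three. Either many members are $q$-linked to $W$, or there is a bounded set $Y$ such that in $F-Y$ each member is separated from $W$ by fewer than $q$ vertices.*

*Proof.* Let $\rho(S)$ be the maximum number of disjoint paths from $S$ to $W$. This is a matroid rank function. For a flat $A$, let $\partial A$ consist of the vertices of $A$ that lie in $W$ or have a neighbor outside $A$. This set separates $A$ from $W$.

We have $|\partial A|=\rho(A)$. Indeed, the vertices that a minimum $A$–$W$ separator separates from $W$ form a set of rank $\rho(A)$. This set therefore equals $A$, so the separator contains $\partial A$.

Suppose a maximal $q$-linked subfamily is bounded, and let $A_0$ be the closure of the starting vertices of its paths. Then $\rho(A_0\cup P)-\rho(A_0)<q$ for all $P\in\mathcal P$. Given $A_i$, choose for each $y\in\partial A_i\setminus W$ a neighbor $y'\notin A_i$. Let $A_{i+1}$ be the closure of $A_i$ and these neighbors. The set $Y=\partial A_0\cup\dots\cup\partial A_{q-1}$ is bounded.

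Fix $P$, and put $\delta_i=\rho(A_i\cup P)-\rho(A_i)$. If the closure $A'$ of $A_i\cup P$ contains one of the neighbors chosen for $A_i$, then $\delta_{i+1}<\delta_i$ by submodularity. So for some $i<q$ it contains none. Then $\partial A_i\subseteq\partial A'$, and $\partial A'$ has at most $\delta_i<q$ vertices outside $Y$. ∎

**Lemma 17.** *Let $P_1,\dots,P_t$ be $q$-linked to $W$ in a graph $F$, and contained in components of $F$ that meet $W$. Suppose a set $Y_i$ of at most $q$ vertices separates $P_i$ from $W$. Let $U_i$ be the union of the components of $F-Y_i$ that meet $P_i$. Then the sets $U_i\cup Y_i$ are pairwise disjoint.*

*Proof.* The set $Y_i$ consists of one vertex from each of the $q$ paths of $P_i$. For $j\neq i$, the paths of $P_j$ avoid $Y_i$ and reach $W$, so they avoid $U_i$. Thus $Y_j$ misses $U_i\cup Y_i$, and vice versa. It follows that $U_i\cap U_j$ has no neighbors. It misses $W$ and lies in components that meet $W$, so it is empty. ∎

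**Lemma 18.**

1. *If many pairs of vertices are 2-linked to a path $W$ in $\Gamma-K$, then $W$ and the linking paths contain a chain on many of the pairs.*
2. *If $Y\supseteq K$ is bounded, then for any large family of disjoint pairs in $V\setminus Y$, the graph $\Gamma-Y$ contains a chain on many of them.*

*Proof.* 1. Each pair has a left and a right end on $W$. Order the pairs by their left ends. By Ramsey's theorem, we may assume that the intervals they span are pairwise disjoint, pairwise nested, or pairwise crossing.

In the first case, join the right end of each pair to the left end of the next. In the other cases, all left ends precede all right ends, and the right ends are monotone. Then join pairs $i$ and $i+1$ at their left ends for odd $i$, and at their right ends for even $i$.

2\. Write the pairs as $\{u_i,v_i\}$. By Lemma 15, we may assume that there are disjoint paths from the $u_i$ to a path $W$. By part 1 and Lemma 16, we may assume that there is a bounded $Y'\supseteq Y$ such that in $F=\Gamma-Y'$ each pair is separated from $W$ by at most one vertex. Discard the pairs that meet $Y'$ or whose path meets $Y'$.

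By Lemma 17, the pairs contained in components of $F$ that meet $W$ yield disjoint lobes $U_i$ of $F$. There are boundedly many of these. Hence many $v_i$ lie in components of $F$ that miss $W$.

Lemma 15 joins many of these $v_i$ to a path $W'$ inside one such component. Order the vertices of $W$ before those of $W'$. The construction for nested or crossing intervals now gives the chain. ∎

### 5.3 Hitting all tripods

**Lemma 19.** *Some bounded set meets every tripod.*

*Proof.* We first prove the following claim.

*For every path $W$ in $\Gamma-K$ there is a bounded set $Y\supseteq K$ that separates $W$ from every tripod disjoint from $W\cup Y$.*

Consider the tripods disjoint from $W$, and call the leaf set of such a tripod a *triple*. Any large family of disjoint triples can be thinned so that no triple meets the support of the row of another. We do this before applying Lemma 14.

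*Three paths.* Suppose many triples are 3-linked to $W$ in $\Gamma-K$. Each spans an interval of $W$. Many disjoint intervals, together with the linking paths, would give many disjoint tripods. So many intervals contain a common edge $e$.

Many of the corresponding triples have two ends on one side $W_1$ of $W-e$, and one end on the other side $W_2$. Lemma 18 gives a chain using $W_1$ and the paths to it. The path $W_2$ and the paths to it form a tree disjoint from this chain, with a leaf in each of these triples. This contradicts Lemma 14.

By Lemma 16, there is a bounded $Y_3\supseteq K$ such that in $\Gamma-Y_3$ each triple is separated from $W$ by at most two vertices. Keep only the tripods that avoid $Y_3$.

*Two paths.* Suppose many triples $P_i$ are 2-linked to $W$ in $\Gamma-Y_3$. Let $S_i$ be their separators, and let $U_i$ be as in Lemma 17. Each $U_i$ is non-empty, and its neighbors in $\Gamma$ lie in $S_i\cup Y_3$.

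By 3-connectivity and the augmenting form of Menger's theorem, there are three disjoint paths from $P_i$ to $S_i\cup Y_3$, two of which end in $S_i$. Apart from their last vertices, they lie in $U_i$. Extend these two paths to $W$ along the linking paths.

For many $i$, the third paths end in the same vertex $a\in Y_3$, and so form a tree. Lemma 18 gives a chain that meets this tree at most in $a$. At most one path of the chain contains $a$. Dropping it and keeping the longer part of the chain contradicts Lemma 14.

Hence there is a bounded $Y_2\supseteq Y_3$ such that in $\Gamma-Y_2$ each remaining triple is separated from $W$ by at most one vertex. Keep only the tripods that avoid $Y_2$.

*One path.* Suppose $\Gamma-Y_2$ has many disjoint paths from the union of the triples to $W$. They start in distinct triples. Each of these triples has its tripod inside the corresponding set of Lemma 17, because every component of a tripod minus one vertex contains a leaf. This gives many disjoint tripods, contrary to Lemma 13. Menger's theorem now proves the claim.

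By uniformity, there is a constant $\theta$ such that the claim holds with $|Y|<\theta$ for all $W$.

Call a subgraph *rich* if no bounded set meets all its tripods, and suppose $\Gamma-K$ is rich. By Lemma 13, a constant bounds the number of disjoint rich subgraphs. Choose a bounded $X\supseteq K$ maximizing the number of rich components of $\Gamma-X$, and let $A$ be one of them.

For every bounded $Y$, the graph $A-Y$ then has exactly one rich component $\beta(Y)$. It is the component whose tripods need the largest hitting set. Since $\beta(Y\cup Y')\subseteq\beta(Y)\cap\beta(Y')$, the members of $\mathcal B=\{\beta(Y):|Y|\le\theta\}$ pairwise intersect. No $\theta$ vertices hit them all.

Take a path in $A$ meeting all members of $\mathcal B$. Let $W$ be its shortest initial segment such that the members meeting $W$ cannot be hit by fewer than $\theta$ vertices. By minimality, some set $Y_0$ of at most $\theta$ vertices hits them. Hence $\beta(Y_0)$ misses $W$.

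Let $Y$ be given by the claim. Some member of $\mathcal B$ meets $W$ and avoids $Y$. It is connected and meets $\beta(Y)$, so it lies in $\beta(Y)$. Thus $\beta(Y)$ meets $W$. A tripod in $\beta(Y\cup Y_0)$ now contradicts the claim. ∎

### 5.4 Gates

Fix a non-empty bounded set $X_0\supseteq K$ that meets every tripod. A *2-bond* is a minimal edge cut of $\Gamma-X_0$ with two edges. It divides its component into two connected *sides*. A *gate* is a 2-bond that consists of two disjoint edges and shares no edge with another 2-bond. Its *end set* consists of the four ends of these edges.

Both edges of a gate $\{e,e'\}$ lie on the same side of any other gate $\{g,g'\}$ in its component. Otherwise every cycle through $e$ would contain $g$, making $\{e,g\}$ a 2-bond.

Therefore any set of gates forms the edge set of a forest. Its nodes, called *cells*, are the classes of vertices that lie in the same component and are separated by none of these gates. The end set of a gate lies in the two cells that the gate joins.

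A gate is *thin* if both its cells have degree at most two in the forest of all gates. Every vertex lies in the end sets of at most two thin gates.

**Proposition 20.** *Let $X\supseteq X_0$ be bounded. Let $r_1,\dots,r_t$ be many rows such that the sets $P_i=\operatorname{supp}r_i\setminus X$ are pairwise disjoint and have at least three elements. Then three of the $P_i$ are end sets of thin gates, one of which separates the other two. Moreover, $\Gamma$ has an edge cut of size four.*

*Proof.* We pass to large subfamilies freely. Lemma 14 applies with any choice of $z_i\in P_i$. Since $X_0$ meets all tripods:

(T) A connected vertex set of $\Gamma-X_0$ has at most two neighbors in any $P_i$.

**Step 1: for every bounded $Y\supseteq K$, only boundedly many $P_i$ meet two components of $\Gamma-Y$.**

Suppose not. By tameness, there is a component $B$ such that many $P_i$ avoid $Y$, have a vertex $z_i$ in $B$, and have two vertices outside $B$. By Lemma 12, some tree $T$ has many $z_i$ as leaves.

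Either $T$ lies in $B\cup Y$, or each component of $T[B\cup Y]$ that contains some $z_i$ meets $Y$. So one such component has many $z_i$ as leaves. For these indices, apply Lemma 18 to pairs in $P_i\setminus B$. The resulting chain in $\Gamma-Y$ avoids $B$, contrary to Lemma 14.

**Step 2: the sets are linearly arranged.**

By Step 1 and thinning, we may assume that all $P_i$ lie in one component $D$ of $\Gamma-X_0$, and that for $j\neq i$ the set $P_j$ lies in one component $C_{ij}$ of $D-P_i$. A shortest path from any vertex to $P_i\cup P_j$ shows that
$$C_{ij}\cup C_{ji}=D. \tag{2}$$

Color each triple $i<j<k$ by which of its sets separate the other two in $D$, and apply Ramsey's theorem. If the first always separates, then $D-P_1$ has many components, which is impossible. The same holds for the last. So either none separates, or exactly the middle one does.

Suppose none does. Then $C_{ij}=C_i$ is independent of $j$, and the sets $D\setminus C_i$ are disjoint by (2). Let $N_i\subseteq P_i$ be the neighborhood of $C_i$ in $D$, and let $U_i=D\setminus(C_i\cup N_i)$. By (T), $|N_i|\le2$, so there is a vertex $z_i\in P_i\cap U_i$. By tameness, we may assume $|N_i|=2$.

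Since $\Gamma-N_i$ is connected, a path inside $U_i$ leads from $z_i$ to a neighbor of $X_0$. For many $i$, these paths extend to a common vertex of $X_0$ and form a tree. Lemma 18 gives a clean chain in $\Gamma-X_0$ on many of the corresponding pairs $N_i$. A path of this chain cannot enter the set $U_i$ of any of its pairs, since it would have to meet $N_i$ twice. This contradicts Lemma 14.

So exactly the middle set separates. After discarding the first and last set, each $D-P_j$ has distinct components $L_j$ and $R_j$ containing the earlier and the later sets, respectively. For $i<k$, put $E_{ik}=R_i\cap L_k$.

Each component of $E_{ik}$ is a component of $D-P_i-P_k$ with neighbors in both $P_i$ and $P_k$. For instance, one without a neighbor in $P_k$ would be all of $R_i$. So each meets every $P_j$ with $i<j<k$. By Step 1, $E_{ik}$ is connected once $k-i$ exceeds some constant. Passing to a subsequence, we may assume that all $E_{ik}$ are connected and that no edge joins two of the sets $P_i$.

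Put $E_j=E_{j,j+1}$ and $B_j=D\setminus(L_j\cup R_j)\supseteq P_j$. By (2), the sets $\dots,B_j,E_j,B_{j+1},\dots$ are disjoint, only consecutive ones are adjacent, and
$$E_{ik}=E_i\cup B_{i+1}\cup E_{i+1}\cup\dots\cup E_{k-1}.$$
Let $A_j$ and $A_j'$ be the sets of neighbors in $B_j$ of $E_{j-1}$ and of $E_j$, respectively. They are non-empty subsets of $P_j$, and have size at most two by (T). If $|A_j\cup A_j'|=1$, the rest of $B_j$ is a lobe of $\Gamma-X_0$. So we may assume $|A_j\cup A_j'|\ge2$ for all $j$.

**Step 3: only boundedly many of the sets $B_j\cup E_j$ have a neighbor in $X_0$.**

Otherwise, pass to a subsequence in which every $E_j$ has such a neighbor. In $\Gamma[E_{j-2,j+2}\cup X_0]$, identify $E_{j-2}$, $E_{j+1}$ and $X_0$ to three single vertices $e^-$, $e^+$ and $x$, the *targets*. We claim that there are three disjoint paths from $P_j$ to the targets.

Choose distinct $u\in A_j$ and $u'\in A_j'$. From $u$ we can reach each of $e^-$ and $x$ through $B_{j-1}\cup E_{j-1}$. From $u'$ we can reach each of $e^+$ and $x$ through $E_j\cup B_{j+1}$. So any two targets are reached by two disjoint paths that avoid the third target.

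Consequently, a separator of size at most two cannot contain exactly one target, or exactly two. A separator containing no target would separate a vertex of $P_j$ from $X_0$ in $\Gamma$, contrary to 3-connectivity. Menger's theorem proves the claim.

Choose many indices, pairwise at least four apart, whose paths to $x$ end in the same vertex of $X_0$. These paths form a tree. For consecutive chosen indices $j<k$, join the path from $P_j$ to $e^+$ and the path from $P_k$ to $e^-$ inside the connected set $E_{j+1,k-1}$. This gives a chain disjoint from the tree, contrary to Lemma 14.

**Step 4: almost all remaining sets are end sets of gates.**

By Step 3, we may restrict to many consecutive indices $1,\dots,t$ such that $E_{1t}$ has no neighbor in $X_0$. Consider indices $j$ with $3\le j\le t-2$.

For all but at most one $j$, the set $B_j$ contains two disjoint $A_j$–$A_j'$ paths. Otherwise, single-vertex separators for two indices $j<k$ would separate $E_j$ from $X_0$ in $\Gamma$. For such $j$ we have $|A_j|=|A_j'|=2$. A component of $B_j\setminus(A_j\cup A_j')$ would have at most two neighbors in $\Gamma$, by (T). Hence $B_j=P_j=A_j\cup A_j'$.

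If $|P_j|=3$, the two paths extend through $E_{j-1}$ and $E_j$ to a cycle containing $P_j$. Cycles for indices of equal parity are disjoint, and only boundedly many of them meet $X$. By Lemma 13, this case occurs for boundedly many $j$.

In the remaining case, $A_j=\{u,v\}$ and $A_j'=\{u',v'\}$ are disjoint, and the two paths are edges $uu'$ and $vv'$. An edge $uv'$ would give the connected set $E_{j-1}\cup\{u\}$ three neighbors in $P_j$, contrary to (T). The edge $vu'$ is excluded in the same way. So $\{uu',vv'\}$ is a 2-bond.

Suppose another 2-bond consists of one of these edges and an edge $g$. Then $g$ lies on every cycle through $uu'$ and $vv'$. By symmetry, we may assume that $g$ separates $u$ from $v$ within the side $L_j\cup A_j$. This side then consists of two connected sets $U\ni u$ and $U'\ni v$, joined only by $g$.

Only two edges of $D$ leave each of $U$ and $U'$, so each has a neighbor in $X_0$. Hence each extends beyond $E_{1t}$ and meets both $E_{j-1}$ and $E_{j-2}$. These two sets are connected and disjoint, so there are two edges between $U$ and $U'$, a contradiction. Thus $P_j$ is the end set of a gate.

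Finally, take five consecutive indices that give gates. The region $A_j'\cup E_j\cup A_{j+1}$ between two consecutive ones is left by exactly four edges of $\Gamma$. No cell in this region has degree three or more in the forest of all gates. Otherwise a side of some gate would lie inside the region, and would be left by only two edges of $\Gamma$. So the middle three gates are thin, and the middle one separates the other two. ∎

## 6 Decomposition

*Proof of Theorem 3.* If the theorem fails, there is a sequence of matrices for which the required number of columns tends to infinity. It therefore suffices to find a bounded set with the desired property, under the conventions of Section 5. We apply that section twice.

**First application.** Let $K=\emptyset$, so that $\Gamma=G$, and take $X_0$ from Lemma 19. For $X\supseteq X_0$, call a row $r$ *bad* if $\operatorname{supp}r\setminus X$ has at least three elements and is not contained in the end set of a thin gate of $G-X_0$.

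Start with $X=X_0$. Take a maximal family of bad rows whose supports are disjoint outside $X$. By Proposition 20 it is bounded. Add its supports to $X$. Every bad row loses a non-zero outside $X$, and no row becomes bad. After $d$ rounds, we reach a bounded set $X_1$ for which no row is bad.

If $G$ is 5-edge-connected, Proposition 20 excludes every large family of rows whose supports outside $X$ are disjoint and have size at least three. The same procedure, applied to all rows with at least three non-zeros outside $X$, then makes $M-X$ 2-sparse. This proves the second statement.

Let $\mathcal P$ be the family of sets $\operatorname{supp}r\setminus X_1$ that have at least three elements. Each lies in the end set of a thin gate. So each has at most four elements, and every vertex lies in at most eight members of $\mathcal P$.

**Second application.** Let $K=X_1$, and let $X_2\supseteq X_1$ meet all tripods of the new graph $\Gamma$. From now on, gates are those of $\Gamma-X_2$. Every large subfamily of $\mathcal P$ has many disjoint members avoiding $X_2$. Proposition 20 therefore gives:

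(∗) Every large subfamily of $\mathcal P$ contains the end sets of three gates, one of which separates the other two.

In particular, only boundedly many members of $\mathcal P$ are not end sets of gates. Add their vertices to $X_2$ to obtain $X_3$. Let $\mathcal T$ be the forest of the gates whose end sets belong to $\mathcal P$. By (∗), $\mathcal T$ has bounded maximum degree.

For each row $r$, the set $\operatorname{supp}r\setminus X_1$ has at most one element, is an edge of $\Gamma$, or belongs to $\mathcal P$. Consequently, one of the following holds for $\operatorname{supp}r\setminus X_3$:

- it has at most two elements and lies in one cell of $\mathcal T$; or
- it lies in the end set of a gate of $\mathcal T$.

Call a subtree of $\mathcal T$ *non-TU* if the columns in its cells, outside $X_3$, do not form a TU matrix. Outside $X_3$, no row meets two subtrees that are disjoint and non-adjacent. So there are at most $\log\Delta$ pairwise disjoint and non-adjacent non-TU subtrees.

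In any family of disjoint subtrees of a forest, at least half are pairwise non-adjacent. Also, for subtrees of a forest, the packing number equals the hitting number. Hence a set $\mathcal S$ of at most $2\log\Delta$ cells meets every non-TU subtree.

Let $X_4$ consist of $X_3$ and the end sets of all gates of $\mathcal T$ incident with $\mathcal S$. This set is bounded. Let $V_1$ consist of the columns outside $X_4$ that lie in cells of $\mathcal S$, and let $V_2=V\setminus(X_4\cup V_1)$.

A row meeting $V_1$ must be of the first kind above. So it has at most two non-zeros in $V_1$ and none in $V_2$. The columns $V_2$ form a block diagonal matrix with one TU block for each component of $\mathcal T-\mathcal S$. Thus $X_4$ splits $M$. ∎

*Proof of Corollary 5.* Connectivity and tameness pass from a spanning subgraph to the skeleton. By Lemma 8 and Theorems 3 and 4, a set of constantly many columns, including the $k$ deleted ones, splits $M$. Apply Proposition 9, whose algorithm does not need to know the constant. ∎

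*Proof of Corollary 7.* Statement 2 implies statement 1 by Lemma 8 and Theorem 3. If $\mathcal C$ contains every $K_{3,t}$, then Proposition 6 with $s=3$ refutes statement 1 for $\Delta=128$. ∎

## 7 Conclusion

For a well-connected skeleton, bounded subdeterminants alone control the extra rows. After fixing constantly many variables, each extra row either has at most two non-zeros or belongs to a separate TU problem.

We have not settled whether (IP) is polynomially solvable for *every* 3-connected skeleton. Proposition 6 shows that direct sums do not suffice there. Its third example becomes 2-sparse after deleting the new columns and merging duplicate ones, which suggests allowing 2-sums in the decomposition.

Our proof also gives no explicit bound on $f$ in Theorem 3. It would be interesting to know whether $f$ is polynomial in $\Delta$ for planar skeletons, and whether $O(\Delta)$ columns suffice in Theorem 4.
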